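\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac{1}{2}}

\title{Cursed Equilibria and Knightian Uncertainty in Trading Games with Monotone Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{preker} shows that Knightian uncertainty makes fully cursed maxmin players trade more in a game with win-or-lose payoffs and a symmetric band of priors. He asks whether this persists when utility is a monotone function of the difference between types. We answer the question for all monotone utilities under which the higher type is strictly better off. For every band, non-trivial equilibria are in cut-off strategies, and exactly one is symmetric. If the true distribution and the band are symmetric, uncertainty never lowers the cut-offs, and we determine exactly when it raises them. For general distributions, we characterize when some symmetric band reduces trade in the symmetric equilibrium; this can happen even with linear utility. We also treat partial cursedness in constant-sum games. With win-or-lose payoffs, uniform types, and a band whose lower bound is convex with initial slope $\ell$, trade is possible if and only if the degree of cursedness exceeds $\ell/(1+\ell)$, compared to $1/2$ without uncertainty.
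\end{abstract}

\noindent\textbf{JEL Classification:}\quad C72, D81, D82, D91

\section{Introduction}

Rational agents with a common prior do not make purely speculative trades \citep{milgrom_stokey}, but laboratory subjects do \citep{carrillo_palfrey}. One explanation is \emph{cursedness} \citep{eyster_rabin}, the failure to see what an opponent's behavior reveals about their information. \citet{preker} finds that adding \emph{Knightian uncertainty} can push cursed players even further from the rational prediction.

In his game, two players each draw a private number from $[0,1]$. The numbers are swapped if both ask for it, and whoever ends up with the larger one wins. Fully cursed players who know the distribution ask for the swap below its median. Now let them know only a band of distribution functions that lies symmetrically around the true one and leaves the median undetermined, and let them maximize their worst-case utility. His main result (Theorem 5.9) says that in every non-trivial equilibrium they also ask for the swap at some types above the median, and that exactly one such equilibrium is symmetric.

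Would they still do so if the winner were paid the margin of victory, or if losses hurt more than gains please? And what if they partly saw through their opponent? The first question is left open in the conclusion of that paper. Partial cursedness is studied there only in the absence of uncertainty.

The win-or-lose game is special because a single number, the probability that the opponent's type is lower, determines a cursed player's expected utility. Worst cases therefore lie on the boundary of the band. With general payoffs, the utility of offering to trade need not be monotone in either type, and its worst case can run through the interior of the band. It is then not even clear that players use cut-off strategies.

We let utility be any nondecreasing function of the difference between the final numbers that strictly favors the higher one. There are three main results.

First, Theorem \ref{thm:main} describes the non-trivial equilibria of fully cursed players for every such utility, every continuous and strictly increasing type distribution, and every band. They are in cut-off strategies, and exactly one is symmetric. If distribution and band are symmetric, no cut-off lies below the median, and an explicit condition is necessary and sufficient for all of them to lie above it. The condition holds for every strictly increasing utility as soon as there is any uncertainty. It fails for the payoff of a call option.

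Second, the extension does not hold for all type distributions. Theorem \ref{thm:robust} characterizes the utilities and distributions for which no symmetric band reduces trade in the symmetric equilibrium, and those for which no band at all does. Linear utility with a skewed distribution can violate both conditions.

Third, we allow for any positive degree of cursedness in constant-sum games. Under a regularity condition, uncertainty again increases trade if the band extends at least as far below the true distribution function as above it (Theorem \ref{thm:partial}). In the win-or-lose game we find exactly when trade in cut-off strategies is possible (Theorem \ref{thm:critical}). A suitable, arbitrarily narrow band lets arbitrarily slightly cursed players trade.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:concept} states the equilibrium concept. Sections \ref{sec:risk} and \ref{sec:unc} analyze the game without and with uncertainty. Section \ref{sec:concl} concludes, and Appendix \ref{app} contains the proofs.

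\section{Literature}\label{sec:lit}

The closest work is \citet{preker}. The game, the band of priors, and the combination of full cursedness with the Knight-Nash equilibrium of \citet{decerf_riedel} are taken from there. So is the insight that a cursed player regards the opponent's seemingly random action as a hedge, which goes back to \citet{raiffa} and to the uncertainty aversion axiom of \citet{gilboa_schmeidler}. We know of no later extension of his theorem.

Cursed trade with a single prior is studied by \citet{eyster_rabin} and \citet{erv}. \citet{cohen_li} separate cursedness from the equilibrium hypothesis and apply their concept to betting and bilateral trade, again with a single prior. Without cursedness, uncertainty aversion is a standard reason \emph{not} to trade \citep{dow_werlang}.

Cut-off equilibria are usually derived from single crossing \citep{athey}. With multiple priors, each action has its own worst case, and \citet{ui} therefore assumes in global games that each action's payoff is monotone separately. This property fails here, and we use the structure of the band instead. Bands are known as probability boxes in the theory of imprecise probabilities. The quantile coupling in the proof of Lemma \ref{lem:sym} reflects their well-known representation by random intervals \citep{destercke}. Finally, Theorem \ref{thm:robust} compares how exposed two acts are to uncertainty, in the spirit of \citet{jewitt_mukerji}.

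\section{The Equilibrium Concept}\label{sec:concept}

Two players have independent types with a continuous, strictly increasing distribution function $F^*$ on $[0,1]$. They know only a set $\F\ni F^*$ of continuous distribution functions on $[0,1]$. We extend these functions by $0$ to the left and by $1$ to the right. Each player offers to trade ($tr$) or does not ($nt$), and $u(a,a';\theta,y)$ is the utility of type $\theta$ playing $a$ against type $y$ playing $a'$.

A strategy of player $k$ is a measurable map $\sigma_k\colon[0,1]\to[0,1]$ giving the probability of $tr$. Its \emph{offer frequency} is $q_k=\int\sigma_k\dd F^*$. Facing a strategy $\sigma$ with frequency $q$, a player with degree of cursedness $\chi\in(0,1]$ believes that type $y$ offers with probability
\[
r(y)=\chi q+(1-\chi)\sigma(y).
\]

\begin{definition}\label{def:eq}
A strategy profile is a \emph{$\chi$-cursed Knight-Nash equilibrium} if every type $\theta$ of each player uses only actions $a$ that maximize
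\[
\inf_{F\in\F}\int\big[r(y)u(a,tr;\theta,y)+(1-r(y))u(a,nt;\theta,y)\big]\dd F(y).
\]
It is \emph{non-trivial} if $q_1+q_2>0$.
\end{definition}

\noindent We simply say \emph{equilibrium}. For $\chi=1$, this is Definition 3.3 of \citet{preker}. For $\F=\{F^*\}$, it is the $\chi$-cursed equilibrium of \citet{eyster_rabin}. The \emph{cut-off strategy} $\sigma^t$ offers below $t$ and refuses above $t$. Uniqueness is always meant up to the action of type $t$.

\section{The Trading Game Without Uncertainty}\label{sec:risk}

\subsection{The Game}

Type $\theta$ facing type $y$ receives $\phi(y-\theta)$ if both offer to trade, and $\phi(\theta-y)$ otherwise. The following assumption is maintained throughout.

\begin{assumption}\label{ass:phi}
The function $\phi\colon[-1,1]\to\mathbb{R}$ is nondecreasing, and $\psi(z):=\phi(z)-\phi(-z)$ is positive for all $z>0$.
\end{assumption}

\noindent Since types are atomless, the values of $\phi$ on a countable set do not matter. After a positive affine transformation, we can thus write
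\[
\phi(z)=\half\big[\Prob(Z<z)+\Prob(Z\le z)\big]
\]
for a random variable $Z$ with values in $(-1,1)$. By Assumption \ref{ass:phi}, $Z$ falls into every neighborhood of $0$ with positive probability. The \emph{win-or-lose game} of \citet{preker} is $Z=0$, and \emph{linear utility} corresponds to a uniform $Z$. The game is \emph{constant-sum} if $Z$ and $-Z$ have the same law, that is, if $\phi=(1+\psi)/2$.

By Fubini's theorem, the values of keeping one's number and of swapping it for sure are
\begin{equation}\label{eq:KS}
\begin{aligned}
K_F(\theta)&:=\int\phi(\theta-y)\dd F(y)=\E\,F(\theta-Z),\\
S_F(\theta)&:=\int\phi(y-\theta)\dd F(y)=1-\E\,F(\theta+Z).
\end{aligned}
\end{equation}
Their difference is $S_F-K_F=B_F-A_F$, where
\begin{equation}\label{eq:AB}
\begin{aligned}
A_F(\theta)&:=\int_0^\theta\psi(\theta-y)\dd F(y)=\E\,F(\theta-|Z|),\\
B_F(\theta)&:=\int_\theta^1\psi(y-\theta)\dd F(y)=1-\E\,F(\theta+|Z|)
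\end{aligned}
\end{equation}
are the expected loss from swapping with lower types and the expected gain from swapping with higher ones. All four functions are continuous. Moreover, $A_F(0)=0<B_F(0)$ and $B_F(1)=0<A_F(1)$. If $F$ is strictly increasing, then $K_F$ is strictly increasing and $S_F$ is strictly decreasing on $[0,1]$.

Under $F$, the perceived value of $nt$ is $K_F(\theta)$, and that of $tr$ is
\begin{equation}\label{eq:V}
V_F(\theta,\sigma)=K_F(\theta)+\int r(y)\psi(y-\theta)\dd F(y).
\end{equation}
The integral is continuous in $\theta$, because $\psi$ is monotone and $F$ is atomless. If $q>0$ and $F$ is strictly increasing, the integral is strictly decreasing in $\theta$, because $r>0$ and $\psi(y-\theta)>0>\psi(y-\theta')$ for $\theta<y<\theta'$.

\subsection{How Much Cursed Players Trade}

Write $A=A_{F^*}$ and $B=B_{F^*}$, and define for $t\in(0,1]$
\[
e_\chi(t):=\chi\big(B(t)-A(t)\big)-(1-\chi)\frac{A(t)}{F^*(t)}.
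\]
We call the game \emph{regular} if $\chi=1$ or if $A/F^*$ is nondecreasing. By \eqref{eq:AB}, this covers the win-or-lose game, and every $\phi$ when $F^*$ is log-concave. In a regular game, $e_\chi$ is strictly decreasing and $e_\chi(1)<0$. Let $\tau_\chi$ be its zero, or $\tau_\chi=0$ if it has none, and put $\tau:=\tau_1\in(0,1)$.

\begin{proposition}\label{prop:bench}
Let $\F=\{F^*\}$ and let the game be regular. A non-trivial equilibrium exists if and only if $\tau_\chi>0$. In that case it is unique, and both players use the cut-off $\tau_\chi$.
\end{proposition}

\noindent In the win-or-lose game, $F^*(\tau_\chi)=\max\{0,(2\chi-1)/(2\chi)\}$, as in Theorem C.6 of \citet{preker}. With linear utility and uniform types, $\tau_\chi=\chi/(1+\chi)$.

\section{The Trading Game With Uncertainty}\label{sec:unc}

Up to Subsection \ref{sub:other}, we maintain the following assumption.

\begin{assumption}\label{ass:band}
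There are continuous, strictly increasing distribution functions $F_l\le F^*\le F_h$ on $[0,1]$ such that $\F$ is the \emph{band} of all continuous distribution functions $F$ with $F_l\le F\le F_h$.
\end{assumption}

\noindent The band is \emph{symmetric} if
\begin{equation}\label{eq:symm}
F_l\big({F^*}^{-1}(1-p)\big)=1-F_h\big({F^*}^{-1}(p)\big)\quad\text{for all }p\in[0,1].
\end{equation}
\citet{preker} assumes \eqref{eq:symm} throughout. We impose it only where stated.

The worst-case values of keeping and of swapping for sure are $K:=K_{F_l}$ and $S:=S_{F_h}$. The advantage of $tr$ over $nt$ is therefore
\[
W(\theta,\sigma):=\inf_{F\in\F}V_F(\theta,\sigma)-K(\theta).
\]
We compare it to
\begin{equation}\label{eq:D}
D_\chi(\theta,q):=\inf_{F\in\F}\Big\{K_F(\theta)+\chi q\big(B_F(\theta)-A_F(\theta)\big)-(1-\chi)A_F(\theta)\Big\}-K(\theta).
\end{equation}

\begin{lemma}\label{lem:cross}
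Let $\chi\in(0,1]$.
\begin{enumerate}
\item If $\sigma$ has frequency $q$, then $W(\theta,\sigma)\ge D_\chi(\theta,q)$. Equality holds if $\chi=1$ or $\sigma=\sigma^\theta$.
\item $D_\chi$ is continuous on $[0,1]^2$. For $q>0$, the function $D_\chi(\cdot,q)$ is strictly decreasing, positive at $0$, and negative at $1$.
\item In every non-trivial equilibrium, $q_1,q_2\in(0,1)$.
\end{enumerate}
\end{lemma}

\noindent The second part is the key step, and it does not require finding the worst case. When a player's type rises, nature can shift the opponent's distribution by the same amount, which leaves all type differences unchanged. Only the bound $F_l$ obstructs this shift. The obstruction raises the value of $nt$ by more than it can raise the value of $tr$.

\subsection{How Uncertainty Raises Trade Under Monotone Payoffs}

In this subsection and the next, $\chi=1$. The function $S-K$ is continuous and strictly decreasing. Also, $S(0)>K_{F_h}(0)\ge K(0)$ and $S(1)\le S_{F_l}(1)<K(1)$. Hence there is a unique \emph{pivotal type} $\hat\theta\in(0,1)$ with $K(\hat\theta)=S(\hat\theta)$.

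Let $Z'$ be an independent copy of $Z$. We say that \emph{hedging is effective} if
\begin{equation}\label{eq:hedge}
\Prob\Big(Z+Z'\le0\ \text{ and }\ F_l(\hat\theta-Z)<F_h(\hat\theta+Z')\Big)>0.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\chi=1$, and let Assumptions \ref{ass:phi} and \ref{ass:band} hold.
\begin{enumerate}
\item Every non-trivial equilibrium is in cut-off strategies. Exactly one is symmetric, and its cut-off $\theta^*$ is the unique solution in $(0,1)$ of
\[
\inf_{F\in\F}\Big\{\big(1-F^*(\theta^*)\big)K_F(\theta^*)+F^*(\theta^*)S_F(\theta^*)\Big\}=K(\theta^*).
\]
\item If hedging is effective, both cut-offs exceed $\hat\theta$ in every non-trivial equilibrium.
\item Otherwise, the non-trivial equilibrium is unique, and both cut-offs equal $\hat\theta$.
\end{enumerate}
\end{theorem}

\noindent To harm a player who keeps their number, nature wants $F$ to be low at the points $\hat\theta-Z$. To harm one who swaps, it wants $F$ to be high at the points $\hat\theta+Z'$. Condition \eqref{eq:hedge} says that a nondecreasing function cannot do both. A random swap is then strictly better than either sure outcome.

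\begin{corollary}\label{cor:sym}
Let $\chi=1$ and let the band be symmetric. Suppose that $F^*(1-y)=1-F^*(y)$ for all $y$, or that the game is win-or-lose. Then $\hat\theta=\tau={F^*}^{-1}(\half)$. Hence all cut-offs in non-trivial equilibria are at least $\tau$, and they exceed $\tau$ if and only if \eqref{eq:hedge} holds. Condition \eqref{eq:hedge} holds in each of the following cases:
\begin{enumerate}
\item $\phi$ is strictly increasing and $F_l\ne F_h$;
\item $F_l(\tau)<F_h(\tau)$ and $\Prob(-\eps<Z\le0)>0$ for all $\eps>0$.
\end{enumerate}
It fails for every band if $Z>0$ almost surely, for instance if $\phi(z)=\max\{z,0\}$.
\end{corollary}

\noindent Theorem 5.9 of \citet{preker} is the case $Z=0$ of Theorem \ref{thm:main} and Corollary \ref{cor:sym}. The corollary shows that the effect survives risk aversion, loss aversion and jumps in utility. For strictly increasing utility, it does not even need an uncertain median.

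\subsection{When Uncertainty Reduces Trade}

We now fix an arbitrary pair $(\phi,F^*)$ and ask whether some band can reduce trade. Put $q_0:=F^*(\tau)$. Let $\alpha$ and $\beta$ be the laws of $F^*(\tau-Z)$ and $F^*(\tau+Z)$, both restricted to $(0,1)$. Let
\[
\rho:=(1-q_0)\alpha-q_0\beta
\]
have the Jordan decomposition $\rho^+-\rho^-$, and let $R$ map a measure to its image under $p\mapsto1-p$. None of these objects depends on the band.

\begin{theorem}\label{thm:robust}
Let $\chi=1$, and let $\theta^*$ be the cut-off of the symmetric non-trivial equilibrium.
\begin{enumerate}
\item $\theta^*\ge\tau$ holds for every symmetric band if and only if $\rho^++R\rho^-\le\alpha$.
\item $\theta^*\ge\tau$ holds for every band if and only if $\rho\ge0$.
\end{enumerate}
\end{theorem}

\begin{example}
In a constant-sum game, $\alpha=\beta\neq0$. The first condition then reads $(2q_0-1)R\alpha\le\alpha$, and the second reads $q_0\le\half$.

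Take linear utility and $F^*(y)=\sqrt y$. Then $\tau=\tfrac13$, $q_0=1/\sqrt3>\half$, and $\alpha$ has density $p$. The inequality $(2q_0-1)(1-p)\le p$ fails for small $p$. So there is a band that meets all assumptions of \citet{preker} on the priors and \emph{strictly reduces} trade in the symmetric equilibrium.

With uniform types and arbitrary $\phi$, we have $\rho=\half(\alpha-R\alpha)$, which has total mass zero. Symmetry of the band can thus be dropped if and only if the law of $Z$ is symmetric on $(-\half,\half)$.
\end{example}

\noindent In the win-or-lose game, we can also say exactly what is needed for asymmetric equilibria. Replacing types by their quantiles does not change this game, so we may take $F^*$ to be uniform.

\begin{proposition}\label{prop:step}
Consider the win-or-lose game with $\chi=1$, uniform $F^*$, and any band with $F_l(\half)<\half$. Put $\bar\theta:=F_l^{-1}(\half)$. In every non-trivial equilibrium, the two cut-offs sum to more than $1$. Both exceed $\half$ in every non-trivial equilibrium if and only if
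\begin{equation}\label{eq:weak}
\half-F_l(\half)>(2\bar\theta-1)\big(F_h(\half)-\half\big).
\end{equation}
\end{proposition}

\noindent A symmetric band satisfies \eqref{eq:weak} because $2\bar\theta-1<1$.

\subsection{When Players Are Only Partially Cursed}

For $\chi<1$, a player's incentives depend on the whole strategy of the opponent. In constant-sum games, symmetric cut-off equilibria are nevertheless determined by the function
\[
\Delta_\chi(t):=D_\chi\big(t,F^*(t)\big).
\]

\begin{lemma}\label{lem:sym}
Let the game be constant-sum and $\chi\in(0,1]$. For $t\in(0,1)$, the profile $(\sigma^t,\sigma^t)$ is an equilibrium if and only if $\Delta_\chi(t)=0$. A non-trivial equilibrium in cut-off strategies exists if and only if $\Delta_\chi(t)\ge0$ for some $t\in(0,1)$, and in that case there is a symmetric one.
\end{lemma}

\noindent The next theorem applies to all non-trivial equilibria, including those that are asymmetric or not in cut-off strategies.

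\begin{theorem}\label{thm:partial}
Let the game be constant-sum and regular, with $\chi\in(0,1]$ and $\tau_\chi>0$. Suppose that
\begin{equation}\label{eq:bal}
F_h-F^*\le F^*-F_l.
\end{equation}
Then a symmetric non-trivial equilibrium in cut-off strategies exists. In every non-trivial equilibrium, both players offer to trade at all types below $\tau_\chi$. If $F_l(\tau_\chi)<F^*(\tau_\chi)$, they do so at all types below some $t>\tau_\chi$.
\end{theorem}

\begin{example}
Condition \eqref{eq:bal} cannot be replaced by symmetry of the band. Take linear utility, uniform types and $\chi<\half$, and write $t=\tau_\chi<\tfrac13$. Let $\delta\ge0$ be a nonzero $C^1$ function with compact support in $(1-t,1)$. For small $\eps>0$, the functions $F_l(y)=y-\eps\delta(y)$ and $F_h(y)=y+\eps\delta(1-y)$ define a symmetric band. It contains $F(y)=y+\eps\delta(1-y)-\eps\delta(y)$.

With $d=\eps\int_0^1\delta(y)\dd y$, we have $A_F=A+d$, $B_F=B+d$, $K_F=K_{F^*}$ and $K=K_{F^*}-d/2$ at the type $t$. Therefore $\Delta_\chi(t)\le(\chi-\half)d<0$. As $\eps\to0$, $\Delta_\chi(t/2)$ tends to $(t/2)\,e_\chi(t/2)>0$. By Lemma \ref{lem:sym}, for small $\eps$ there is a symmetric equilibrium whose cut-off lies in $(t/2,t)$.
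\end{example}

\noindent Without uncertainty, trade in the win-or-lose game requires $\chi>\half$, and no type above the median ever offers it in a non-trivial equilibrium. Uncertainty removes both restrictions.

\begin{theorem}\label{thm:critical}
Consider the win-or-lose game with uniform $F^*$, any band, and $\chi\in(0,1]$.
\begin{enumerate}
\item A symmetric equilibrium with a cut-off above $\half$ exists if and only if $\chi>2F_l(\half)$. There is at most one.
\item A non-trivial equilibrium in cut-off strategies exists if and only if
\[
F_l(t)\le\frac{\chi t}{1-\chi+2\chi t}\quad\text{for some }t\in(0,\half].
\]
\item If $F_l$ is convex with right derivative $\ell$ at $0$, then a non-trivial equilibrium of any form exists if and only if $\chi>\ell/(1+\ell)$.
\end{enumerate}
\end{theorem}

\begin{example}
In the first family of Example 5.2 in \citet{preker}, $F_l$ is convex and equals $(1-\kappa)y$ on $[0,\half]$. Trade is possible if and only if $\chi>(1-\kappa)/(2-\kappa)$. A symmetric equilibrium with a cut-off above the median exists if and only if $\chi>1-\kappa$. For $\kappa=\tfrac34$, these bounds are $\tfrac15$ and $\tfrac14$. Players with $\chi=0.3$ would never trade under a known distribution. Under this band, they can trade more than fully cursed players who know the distribution.

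If $F_l(y)=y^{1+\eps}$ and $F_h(y)=1-(1-y)^{1+\eps}$, then $\ell=0$. Trade is possible for every $\chi>0$, however small $\eps>0$ is.
\end{example}

\subsection{When Players Have Other Attitudes Towards Uncertainty}\label{sub:other}

For continuous utility, the lower bound in Corollary \ref{cor:sym} needs neither a band nor maxmin preferences. Put $f_\theta(y)=\phi(\theta-y)$ and $g_\theta(y)=\phi(y-\theta)$. Let the fully cursed player $k$ assign the value $I_k(f_\theta)$ to $nt$ and the value $I_k((1-q_{-k})f_\theta+q_{-k}g_\theta)$ to $tr$, where $I_k\colon C[0,1]\to\mathbb{R}$. Equilibria are defined with these values as in Definition \ref{def:eq}.

\begin{proposition}\label{prop:pref}
Let $F^*(1-y)=1-F^*(y)$ for all $y$, and let $\phi$ be continuous and strictly increasing. Let each $I_k$ be concave, continuous in the supremum norm, and invariant under the reflection $y\mapsto1-y$, with $I_k(h)>I_k(h')$ whenever $h>h'$ on $(0,1)$.

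Then a non-trivial equilibrium exists. In every such equilibrium, both players offer to trade at all types below $\half$. If $I_k(\half f_{1/2}+\half g_{1/2})>I_k(f_{1/2})$, player $k$ also offers in a neighborhood of $\half$.
\end{proposition}

\noindent The two players may have different preferences. The proposition covers maxmin preferences over any reflection-invariant subset of a band, as well as reflection-invariant variational \citep{mmr} and uncertainty averse smooth \citep{kmm} preferences built on such a set. We do not claim cut-off strategies at this level of generality.

\section{Conclusion}\label{sec:concl}

Win-or-lose payoffs are not what makes fully cursed players trade more under uncertainty. With a symmetric distribution and a symmetric band, the effect is weakly present for every utility satisfying Assumption \ref{ass:phi}, and it is strict exactly when hedging is effective. With a skewed distribution it can be reversed. In the win-or-lose game, uncertainty also lowers the degree of cursedness that trade requires, possibly to zero.

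Our results on partial cursedness are confined to constant-sum games with a common degree of cursedness, and Theorem \ref{thm:robust} concerns only the symmetric equilibrium. Lifting these restrictions remains open. An experiment could compare the win-or-lose payoff with the call option payoff, for which Corollary \ref{cor:sym} gives different predictions.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
Against a strategy with $q>0$, the advantage of $tr$ is the integral in \eqref{eq:V} with $F=F^*$. It is continuous, strictly decreasing, positive at $0$ and negative at $1$. So a non-trivial equilibrium consists of cut-offs $t_1,t_2\in(0,1)$, and such cut-offs form an equilibrium if and only if both cut-off types are indifferent. With $Y\sim F^*$, this means
\[
\chi\big(B(t_k)-A(t_k)\big)=(1-\chi)\,\E\big[\psi(t_k-Y)\mid Y<t_{-k}\big],\qquad k=1,2.
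\]
If $t_1<t_2$, the left side is strictly larger for $k=1$ than for $k=2$. The right side is not, because
\[
\E[\psi(t_1-Y)\mid Y<t_2]\le\E[\psi(t_1-Y)\mid Y<t_1]\le\E[\psi(t_2-Y)\mid Y<t_1].
\]
By symmetry, $t_1=t_2$, and the condition becomes $e_\chi(t_1)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
1. We have $\int\sigma(y)\psi(y-\theta)\dd F(y)\ge-A_F(\theta)$, with equality for $\sigma=\sigma^\theta$. Insert this in \eqref{eq:V}, where it has the weight $1-\chi$.

2. Let $\nu$, $\check\nu$ and $\mu$ be the laws of $Z$, $-Z$ and $|Z|$. By \eqref{eq:KS} and \eqref{eq:AB}, $D_\chi(\theta,q)=\chi q+M(\theta)-K(\theta)$, where
\[
M(\theta):=\inf_{F\in\F}\int F(\theta-z)\dd m(z),\qquad m:=(1-\chi q)\nu-\chi q\check\nu-(1-\chi)\mu.
\]
The signed measure $m$ satisfies $m\le(1-\chi q)\nu$ and has total variation at most $2$.

Let $0\le\theta<\theta+\eps\le1$ and $F\in\F$. The functions
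\[
F^+(y):=\max\{F(y-\eps),F_l(y)\},\qquad F^-(y):=\min\{F(y+\eps),F_h(y)\}
\]
belong to $\F$. For all real $x$, they satisfy
\begin{align}
0&\le F^+(x+\eps)-F(x)\le F_l(x+\eps)-F_l(x),\label{eq:plus}\\
0&\le F(x+\eps)-F^-(x)\le F_h(x+\eps)-F_h(x).\label{eq:minus}
\end{align}
Put $x=\theta-z$ in \eqref{eq:plus}, integrate with respect to $m\le(1-\chi q)\nu$, and take the infimum over $F$. This gives
\[
M(\theta+\eps)\le M(\theta)+(1-\chi q)\big(K(\theta+\eps)-K(\theta)\big).
\]
Hence $D_\chi(\cdot,q)+\chi qK$ is nonincreasing, and $D_\chi(\cdot,q)$ is strictly decreasing for $q>0$.

Let $\omega$ be a common modulus of continuity of $F_l$ and $F_h$. Integrating \eqref{eq:plus} and \eqref{eq:minus} in the same way yields $|M(\theta+\eps)-M(\theta)|\le2\omega(\eps)$, uniformly in $q$. Since $|B_F-A_F|\le1$, the function $D_\chi$ is Lipschitz in $q$. So it is jointly continuous.

Finally, $K_F\ge K$, $B_F\ge B_{F_h}$ and $A_F(0)=0$ give $D_\chi(0,q)\ge\chi qB_{F_h}(0)>0$. Choosing $F=F_l$ gives $D_\chi(1,q)\le-\chi qA_{F_l}(1)<0$.

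3. If $q_{-k}>0$, then parts 1 and 2 show that all types of player $k$ near $0$ offer. So both frequencies are positive. Choosing $F=F_l$ in \eqref{eq:V} gives $W(\theta,\sigma_{-k})\le B_{F_l}(\theta)-\chi q_{-k}A_{F_l}(\theta)$, which is negative near $\theta=1$. So both frequencies are below $1$.
\end{proof}

\noindent For $\chi=1$, we can write $D_1(\theta,q)=q\big(S(\theta)-K(\theta)\big)+H(\theta,q)$, where
\[
H(\theta,q):=\inf_{F\in\F}\Big\{(1-q)\big(K_F(\theta)-K(\theta)\big)+q\big(S_F(\theta)-S(\theta)\big)\Big\}\ge0.
\]
The next lemma determines when this term is positive.

\begin{lemma}\label{lem:H}
For $q\in(0,1)$, we have $H(\hat\theta,q)>0$ if and only if \eqref{eq:hedge} holds.
\end{lemma}

\begin{proof}
Put $X=\hat\theta-Z$ and $X'=\hat\theta+Z'$. At the type $\hat\theta$,
\[
K_F-K=\E[F(X)-F_l(X)],\qquad S_F-S=\E[F_h(X')-F(X')].
\]
Both integrands are nonnegative. On the event $\{X'\le X\}=\{Z+Z'\le0\}$, their sum is at least $F_h(X')-F_l(X)$, because $F$ is nondecreasing. Hence
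\[
H(\hat\theta,q)\ge\min\{q,1-q\}\;\E\Big[\mathbf{1}_{\{X'\le X\}}\max\{F_h(X')-F_l(X),0\}\Big],
\]
and the right side is positive under \eqref{eq:hedge}.

Now let \eqref{eq:hedge} fail. For real $x$, define
\[
G(x):=\max\Big\{F_l(x),\ \operatorname{ess\,sup}\big(\mathbf{1}_{\{X'\le x\}}F_h(X')\big)\Big\}.
\]
This function is nondecreasing, and $F_l\le G\le F_h$. By independence and Fubini's theorem, the failure of \eqref{eq:hedge} implies $G(X)=F_l(X)$ almost surely. Almost every $x$, with respect to the law of $X'$, satisfies $\Prob(x-\eps<X'\le x)>0$ for all $\eps>0$. Since $F_h$ is continuous, it follows that $G(X')=F_h(X')$ almost surely.

As $G$ may jump, we approximate it. Take an increasing sequence of finite grids in $[0,1]$ that contain $0$ and $1$, and whose union is dense and contains all discontinuities of $G$. Let $G_n$ interpolate $G$ linearly on the $n$-th grid. Then $F_n:=\min\{\max\{G_n,F_l\},F_h\}$ lies in $\F$, and $F_n\to G$ pointwise. By bounded convergence, $K_{F_n}(\hat\theta)\to K(\hat\theta)$ and $S_{F_n}(\hat\theta)\to S(\hat\theta)$. Thus $H(\hat\theta,q)=0$.
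\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:cross}, the best response to any strategy with frequency $q>0$ is the cut-off strategy whose cut-off $b(q)\in(0,1)$ is the unique zero of $D_1(\cdot,q)$. The function $b$ is continuous, and all non-trivial equilibria are in cut-off strategies.

As an infimum of affine functions, $D_1(\theta,\cdot)$ is concave, and $D_1(\theta,0)=0$. So $D_1(\theta,q)/q$ is nonincreasing in $q$, and hence $b$ is nonincreasing. The map $t\mapsto b(F^*(t))-t$ is therefore continuous and strictly decreasing on $(0,1]$. It is positive for $t<b(1)$ and negative at $1$. Its unique zero $\theta^*$ gives the unique symmetric non-trivial equilibrium. Moreover, for $t\in(0,1]$,
\begin{equation}\label{eq:sign}
\theta^*-t\quad\text{has the same sign as}\quad D_1\big(t,F^*(t)\big).
\end{equation}
This proves the first part.

Next, $D_1(\hat\theta,q)=H(\hat\theta,q)$. By Lemma \ref{lem:H}, $b(q)>\hat\theta$ for all $q\in(0,1)$ if \eqref{eq:hedge} holds, and $b(q)=\hat\theta$ for all $q\in(0,1)$ otherwise. Equilibrium frequencies lie in $(0,1)$, so the other two parts follow.
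\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
If $F^*$ is symmetric, \eqref{eq:symm} reads $F_l(\half-z)=1-F_h(\half+z)$. Then \eqref{eq:KS} gives $K(\half)=S(\half)$, and likewise $K_{F^*}(\half)=S_{F^*}(\half)$. So $\hat\theta=\tau=\half$. In the win-or-lose game, $K=F_l$ and $S=1-F_h$, and \eqref{eq:symm} with $p=\half$ shows that $\hat\theta$ is the median $\tau$. Theorem \ref{thm:main} now gives the claims about cut-offs.

In case 1, choose $x\in(0,1)$ with $F_l(x)<F_h(x)$. As $Z$ has full support, with positive probability $x-\eps<\hat\theta+Z'<x<\hat\theta-Z<x+\eps$. In case 2, with positive probability $Z,Z'\in(-\eps,0]$. For small $\eps$, either event implies the one in \eqref{eq:hedge}, by continuity of $F_l$ and $F_h$. If $Z>0$ almost surely, then $Z+Z'\le0$ has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Write $F_l=F^*-\delta_l\circ F^*$ and $F_h=F^*+\delta_h\circ F^*$. Write a generic $F\in\F$ as $F^*+\eta\circ F^*$, so that $-\delta_l\le\eta\le\delta_h$. These three functions vanish at $0$ and $1$. The band is symmetric if and only if $\delta_h(p)=\delta_l(1-p)$ for all $p$.

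By \eqref{eq:KS}, $K_F(\tau)=K_{F^*}(\tau)+\int\eta\dd\alpha$ and $S_F(\tau)=S_{F^*}(\tau)-\int\eta\dd\beta$. Since $K_{F^*}(\tau)=S_{F^*}(\tau)$,
\begin{equation}\label{eq:J}
D_1(\tau,q_0)=\int\delta_l\dd\alpha+\inf_\eta\int\eta\dd\rho\ \ge\ \int\delta_l\dd(\alpha-\rho^+)-\int\delta_h\dd\rho^-=:J.
\end{equation}
For a symmetric band, $J=\int\delta_l\dd(\alpha-\rho^+-R\rho^-)$. If $\rho\ge0$, then $J\ge0$ for every band, as $\rho^+\le\alpha$. In view of \eqref{eq:sign}, both conditions are sufficient.

For necessity, recall that a finite signed measure on $(0,1)$ that is not nonnegative has a negative integral against some nonnegative, compactly supported $C^1$ function. So if either condition fails, there are functions $\delta_l,\delta_h$ of this kind with $J<0$. In part 1 we take $\delta_h(p)=\delta_l(1-p)$, and in part 2 we take $\delta_l=0$.

Choose a $C^1$ function $w\colon[0,1]\to[0,1]$ that is close in $L^1(|\rho|)$ to the indicator of a negative set in the Hahn decomposition of $\rho$. Put $\eta:=w\delta_h-(1-w)\delta_l$. Then $-\delta_l\le\eta\le\delta_h$, and $\int\delta_l\dd\alpha+\int\eta\dd\rho$ is close to $J$, hence negative. For small $\eps>0$, the maps $p-\eps\delta_l(p)$, $p+\eps\delta_h(p)$ and $p+\eps\eta(p)$ are strictly increasing. Thus $\eps\delta_l$ and $\eps\delta_h$ define a band that contains $F^*+\eps\eta\circ F^*$ and is symmetric in part 1. For this band, the equality in \eqref{eq:J} gives $D_1(\tau,q_0)<0$. By \eqref{eq:sign}, $\theta^*<\tau$.
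\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Here $K_F=F$ and $S_F=1-F$, so
\[
D_1(\theta,q)=\begin{cases}q\,(1-2F_l(\theta))&\text{if }q\le\half,\\ q-(2q-1)F_h(\theta)-F_l(\theta)&\text{if }q\ge\half.\end{cases}
\]
Hence $b(q)=\bar\theta>\half$ for $q\le\half$, and $b\le\bar\theta$ everywhere. Let $(t_1,t_2)$ be the cut-offs of a non-trivial equilibrium. If both exceed $\half$, their sum exceeds $1$. If, say, $t_1\le\half$, then $t_2=\bar\theta$ and
\[
t_1\ge F_l(t_1)=\bar\theta-(2\bar\theta-1)F_h(t_1)>1-\bar\theta.
\]

Inequality \eqref{eq:weak} says that $D_1(\half,\bar\theta)>0$, that is, $b(\bar\theta)>\half$. If it holds, then $t_k=b(t_{-k})\ge b(\bar\theta)>\half$. If it fails, the cut-offs $b(\bar\theta)\le\half$ and $\bar\theta$ form an equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
By Lemma \ref{lem:cross}, $\Delta_\chi(t)=W(t,\sigma^t)$. If $\Delta_\chi(t)>0$, the same lemma shows that types slightly above $t$ strictly prefer $tr$ against $\sigma^t$. If $\Delta_\chi(t)<0$, then $V_F(t,\sigma^t)<K(t)$ for some $F\in\F$. By continuity, types slightly below $t$ strictly prefer $nt$ against $\sigma^t$. So $\Delta_\chi(t)=0$ is necessary for $(\sigma^t,\sigma^t)$ to be an equilibrium.

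Conversely, let $\Delta_\chi(t)=0$ and $q=F^*(t)$. For $\theta<t$, we have $W(\theta,\sigma^t)\ge D_\chi(\theta,q)>0$. It remains to show that $W(\theta,\sigma^t)<0$ for $\theta=t+\eps>t$. The perceived offer probability is $r_0:=\chi q$ above $t$ and $r_1:=r_0+1-\chi$ below $t$. As the game is constant-sum,
\[
V_F(\theta,\sigma^t)=\half+\int\big(\half-r(y)\big)\psi(\theta-y)\dd F(y).
\]
We distinguish three cases.

\emph{Case $r_1\le\half$.} By \eqref{eq:AB}, $F_l$ minimizes
\[
V_F(t,\sigma^t)=\half+(\half-r_1)A_F(t)-(\half-r_0)B_F(t).
\]
So $V_{F_l}(\cdot,\sigma^t)-K$ vanishes at $t$. It is strictly decreasing by \eqref{eq:V}, and it bounds $W(\cdot,\sigma^t)$ from above.

\emph{Case $r_0\ge\half$.} Every $V_F(\cdot,\sigma^t)$ is nonincreasing, while $K$ is strictly increasing. So $W(\cdot,\sigma^t)$ is strictly decreasing.

\emph{Case $r_0<\half<r_1$.} Fix $F\in\F$. Let $U$ be uniform on $(0,1)$, and put $Y=F^{-1}(U)$ and $Y_l=F_l^{-1}(U)$, using the generalized inverse. Then $Y\le Y_l$. Define
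\[
\tilde Y:=\begin{cases}Y&\text{if }Y\le t,\\ \min\{Y+\eps,Y_l\}&\text{if }Y>t.\end{cases}
\]
This variable is atomless and satisfies $Y\le\tilde Y\le Y_l$, so its distribution function $\tilde F$ lies in $\F$. Also, $r(\tilde Y)=r(Y)$. We claim that
\[
\big(\half-r(Y)\big)\big[\psi(\theta-\tilde Y)-\psi(t-Y)\big]\le(\half-r_0)\big[\psi(\theta-Y_l)-\psi(t-Y_l)\big].
\]
The right side is nonnegative. The left side is nonpositive if $Y\le t$, and zero if $\tilde Y=Y+\eps$. In the remaining case, $Y>t$ and $\tilde Y=Y_l$, and the claim follows from $\psi(t-Y)\ge\psi(t-Y_l)$.

Since $K(\theta)=\half+\half\E\,\psi(\theta-Y_l)$, taking expectations gives
\[
V_{\tilde F}(\theta,\sigma^t)\le V_F(t,\sigma^t)+(1-2r_0)\big(K(\theta)-K(t)\big).
\]
Taking the infimum over $F$, we obtain $W(\theta,\sigma^t)\le-2r_0(K(\theta)-K(t))<0$. This proves the first statement.

If $\Delta_\chi(t)\ge0$ for some $t\in(0,1)$, then $\Delta_\chi$ has a zero in $[t,1)$, because it is continuous and $\Delta_\chi(1)<0$. This zero gives a symmetric equilibrium. Conversely, let $t_1\le t_2$ be the cut-offs of a non-trivial equilibrium, so that $t_1\in(0,1)$. All types of player 2 below $t_1$ offer against $\sigma^{t_1}$. By the first paragraph, $\Delta_\chi(t_1)\ge0$.
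\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
Fix $\theta$ and $q$, and put $r_0=\chi q$ and $r_1=r_0+1-\chi$. In a constant-sum game, $K_F=\half+\half(A_F-B_F)$. So the term in braces in \eqref{eq:D} equals $\half+(\half-r_1)A_F-(\half-r_0)B_F$.

By \eqref{eq:bal}, every $F\in\F$ satisfies $|F-F^*|\le F^*-F_l$. Hence \eqref{eq:AB} gives
\[
|A_F-A|\le d_A:=A-A_{F_l},\qquad|B_F-B|\le d_B:=B_{F_l}-B.
\]
Moreover, $K_{F^*}-K=\half(d_A+d_B)$. It follows that
\[
D_\chi\ge r_0B-r_1A+\big(\half-|\half-r_1|\big)d_A+\big(\half-|\half-r_0|\big)d_B.
\]
Both $r_0$ and $r_1$ lie in $[\chi q,\,1-\chi(1-q)]$, so
\[
D_\chi(\theta,q)\ge\chi q\big(B(\theta)-A(\theta)\big)-(1-\chi)A(\theta)+2\chi\min\{q,1-q\}\big(K_{F^*}(\theta)-K(\theta)\big).
\]
For $s\in(0,\tau_\chi]$, we have $e_\chi(s)\ge0$, and in particular $B(s)\ge A(s)$. For such $s$ and all $q\ge F^*(s)$, we conclude that
\begin{equation}\label{eq:low}
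D_\chi(s,q)\ge F^*(s)e_\chi(s)+2\chi\min\{q,1-q\}\big(K_{F^*}(s)-K(s)\big)\ge0.
\end{equation}
Thus $\Delta_\chi(\tau_\chi)\ge0$, and Lemma \ref{lem:sym} gives existence.

Take any non-trivial equilibrium, and define $s\in(0,1)$ by $F^*(s)=\min\{q_1,q_2\}$. If $s<\tau_\chi$, then $e_\chi(s)>0$, and \eqref{eq:low} gives $D_\chi(s,q_k)>0$ for $k=1,2$. By Lemma \ref{lem:cross}, both players then offer at all types below some $s'>s$, which contradicts the definition of $s$. Hence $q_1,q_2\ge F^*(\tau_\chi)$. Now \eqref{eq:low} gives $D_\chi(\tau_\chi,q_k)\ge0$, so all types below $\tau_\chi$ offer.

If $F_l(\tau_\chi)<F^*(\tau_\chi)$, then $K(\tau_\chi)<K_{F^*}(\tau_\chi)$, because $Z$ falls into every neighborhood of $0$ with positive probability. As $q_k\in(0,1)$, we get $D_\chi(\tau_\chi,q_k)>0$. The last claim follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}]
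Here $K_F=A_F=F$ and $B_F=1-F$. The term in braces in \eqref{eq:D} is $\chi[q+(1-2q)F(\theta)]$, so
\[
\Delta_\chi(t)=\begin{cases}\chi t-(1-\chi+2\chi t)F_l(t)&\text{if }t\le\half,\\[2pt] \chi\big[\half-(2t-1)(F_h(t)-\half)\big]-F_l(t)&\text{if }t\ge\half.\end{cases}
\]
On $[\half,1]$, this function is strictly decreasing from $\chi/2-F_l(\half)$ to a negative value. Parts 1 and 2 therefore follow from Lemma \ref{lem:sym}.

For part 3, note that $\Delta_\chi(t)/t\to\chi-(1-\chi)\ell$ as $t\to0$. If $\chi>\ell/(1+\ell)$, the limit is positive, and Lemma \ref{lem:sym} gives a non-trivial equilibrium.

Conversely, take any non-trivial equilibrium. Let $\bar t>0$ be the supremum of the types at which some player offers with positive probability. Some player $k$ does so along a sequence $\theta_n\to\bar t$. Choosing $F=F_l$ in \eqref{eq:V} shows that
\[
0\le W(\theta_n,\sigma_{-k})\le\int r(y)\operatorname{sgn}(y-\theta_n)\dd F_l(y).
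\]
As $\sigma_{-k}$ vanishes above $\bar t$, passing to the limit gives
\[
(1-\chi)\int\sigma_{-k}\dd F_l\le\chi q_{-k}\big(1-2F_l(\bar t)\big)<\chi q_{-k}.
\]
By convexity, $F_l(y)-\ell y$ is nondecreasing on $[0,1]$, so $\int\sigma_{-k}\dd F_l\ge\ell q_{-k}$. Dividing by $q_{-k}>0$ yields $(1-\chi)\ell<\chi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pref}]
The advantage of $tr$ is $d_k(\theta,q)=I_k((1-q)f_\theta+qg_\theta)-I_k(f_\theta)$. It is jointly continuous and concave in $q$, with $d_k(\theta,0)=0$. For $\theta<\half$, monotonicity and reflection invariance give
\[
I_k(g_\theta)>I_k(g_{1/2})=I_k(f_{1/2})>I_k(f_\theta).
\]
So $d_k(\theta,1)>0$, and by concavity $d_k(\theta,q)>0$ for all $q>0$. Since $g_1<f_1$ on $(0,1)$, we also have $d_k(1,q)<0$ for $q>0$. In a non-trivial equilibrium, all types below $\half$ therefore offer, and $q_1,q_2\in[\half,1)$.

The concave function $d_k(\half,\cdot)$ vanishes at $0$ and $1$. If it is positive at $\half$, it is positive on $(0,1)$. Continuity in $\theta$ then gives the last claim.

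For existence, let $Y\sim F^*$. For $q\in[\half,1]$, the frequencies of player $k$'s best responses form the interval
\[
\Gamma_k(q)=\big[\Prob(d_k(Y,q)>0),\ \Prob(d_k(Y,q)\ge0)\big]\subseteq[\half,1].
\]
By Fatou's lemma, the left endpoint is lower semicontinuous in $q$ and the right endpoint is upper semicontinuous. So $\Gamma_k$ has a closed graph. By Kakutani's theorem, $(q_1,q_2)\mapsto\Gamma_1(q_2)\times\Gamma_2(q_1)$ has a fixed point in $[\half,1]^2$. Best responses with these frequencies form a non-trivial equilibrium.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Athey(2001)]{athey}
Athey, S. (2001). Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica} 69(4), 861--889.

\bibitem[Carrillo and Palfrey(2011)]{carrillo_palfrey}
Carrillo, J. D. and T. R. Palfrey (2011). No trade. \emph{Games and Economic Behavior} 71(1), 66--87.

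\bibitem[Cohen and Li(2026)]{cohen_li}
Cohen, S. and S. Li (2026). Cursed rationalizability. arXiv:2609.28392.

\bibitem[Decerf and Riedel(2020)]{decerf_riedel}
Decerf, B. and F. Riedel (2020). Purification and disambiguation of Ellsberg equilibria. \emph{Economic Theory} 69, 595--636.

\bibitem[Destercke et al.(2008)]{destercke}
Destercke, S., D. Dubois, and E. Chojnacki (2008). Unifying practical uncertainty representations I: Generalized p-boxes. \emph{International Journal of Approximate Reasoning} 49(3), 649--663.

\bibitem[Dow and Werlang(1992)]{dow_werlang}
Dow, J. and S. R. C. Werlang (1992). Uncertainty aversion, risk aversion, and the optimal choice of portfolio. \emph{Econometrica} 60(1), 197--204.

\bibitem[Eyster and Rabin(2005)]{eyster_rabin}
Eyster, E. and M. Rabin (2005). Cursed equilibrium. \emph{Econometrica} 73(5), 1623--1672.

\bibitem[Eyster et al.(2019)]{erv}
Eyster, E., M. Rabin, and D. Vayanos (2019). Financial markets where traders neglect the informational content of prices. \emph{Journal of Finance} 74(1), 371--399.

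\bibitem[Gilboa and Schmeidler(1989)]{gilboa_schmeidler}
Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18(2), 141--153.

\bibitem[Jewitt and Mukerji(2017)]{jewitt_mukerji}
Jewitt, I. and S. Mukerji (2017). Ordering ambiguous acts. \emph{Journal of Economic Theory} 171, 213--267.

\bibitem[Klibanoff et al.(2005)]{kmm}
Klibanoff, P., M. Marinacci, and S. Mukerji (2005). A smooth model of decision making under ambiguity. \emph{Econometrica} 73(6), 1849--1892.

\bibitem[Maccheroni et al.(2006)]{mmr}
Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74(6), 1447--1498.

\bibitem[Milgrom and Stokey(1982)]{milgrom_stokey}
Milgrom, P. and N. Stokey (1982). Information, trade and common knowledge. \emph{Journal of Economic Theory} 26(1), 17--27.

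\bibitem[Preker(2025)]{preker}
Preker, J. (2025). Cursed equilibria and Knightian uncertainty in a trading game. arXiv:2506.10663.

\bibitem[Raiffa(1961)]{raiffa}
Raiffa, H. (1961). Risk, ambiguity, and the Savage axioms: Comment. \emph{Quarterly Journal of Economics} 75(4), 690--694.

\bibitem[Ui(2023)]{ui}
Ui, T. (2023). Strategic ambiguity in global games. arXiv:2303.12263.

\end{thebibliography}

\end{document}
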